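# The Price of Sampling Before Seeing the Channel: Sharp Age of Information Bounds for the Internet of Things

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sampling consumes energy and takes a slot, an Internet of Things (IoT) device must pay for a status packet before it sees the channel that could carry it. This paper determines the worst-case price of that commitment in the joint sampling and updating model of Zhou and Saad, with uncapped ages. For a single device on any i.i.d. finite-state fading channel, a sampler that previews the next slot is shown to obey a Pythagorean law. Its optimal age-plus-energy cost is $\sqrt{U^2+S^2}$ up to an absolute additive constant, where $U$ depends only on the updating side and $S$ only on the sampling side. Without a preview, a free-running sampling clock achieves $U+S+1$. The preview is therefore worth a factor of at most $\sqrt2$, and this factor is proved to be sharp. Under an average energy constraint, with $\beta$ times the budget of the previewing device, the worst-case age of information (AoI) ratio equals $(1+\sqrt{1+4\beta^2})/(2\beta)$ if and only if $\beta\ge\sqrt2$. In the same setting, knowing the entire future of the channel lowers the age-plus-energy cost by a factor of at most $8/5$. Once the preview is available, this factor drops to $7/6$, up to one slot. For multiple devices that share a collision channel under arbitrary fading, free-running clocks lose at most the golden ratio in AoI and energy simultaneously, which is also sharp.

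## I. Introduction

A monitor is useful only while its information is recent, and a battery-powered sensor can refresh that information only so often. The age of information [2] measures the first requirement, and much of its theory concerns the tradeoff with the second. In the widely used generate-at-will model [3], a fresh packet is available at the moment the device decides to transmit.

Zhou and Saad [1] considered devices for which this is not true. Their sampler spends energy and one time slot to produce a packet, and their transmitter pays an energy cost that depends on the current fading state. They proved threshold properties of the optimal joint policy. They also observed that a sample may go stale while the device waits for a good channel.

The related literature falls into two groups. The first group optimizes sampling and transmission under a fixed information pattern. Two-threshold policies for erasure channels are studied in [4] and [5], and [5] also gives a 2-approximation under separate rate constraints. In [6], an energy harvesting source may probe the channel before sampling. The work in [7] separates packet generation from scheduling in networks of queues.

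The second group compares a causal scheduler with a better informed one. Competitive ratios for adversarial channels appear in [8] and [9], and [9] evaluates channel prediction numerically. For schedulers that do not observe the current update cost, the optimal ratio grows linearly with the range of the costs [10]. For stochastic update opportunities at a fixed cost, [11] gives competitive bounds and, in the Poisson case, the optimal threshold. For i.i.d. channels in the generate-at-will model, the standard argument compares a stationary randomized rule with a lower bound based on the update rate, as in [12]. It loses a factor of two.

To our knowledge, none of these works asks the question raised by the timing of the model in [1]: *how much does a device lose because it samples one slot before it sees the channel?* One slot may seem negligible when ages are long. However, if good slots are rare, the device must keep a recent sample ready at all times, and most of these samples are never sent.

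The main contribution of this paper is a sharp answer to this question. Our results, all for uncapped ages, are as follows.

- For a single device with i.i.d. fading, we show that the optimal age-plus-energy cost, less one slot, lies between the $\ell_2$ and $\ell_1$ norms of two numbers $U$ and $S$. Each number comes from a one-dimensional problem. A one-slot preview is worth exactly $\sqrt2$ in the worst case. Under an energy constraint, matching the previewing device's AoI within a factor $\alpha\in(1,\sqrt2]$ takes exactly $\alpha/(\alpha^2-1)$ times its energy in the worst case.
- In the same setting, we prove prophet inequalities with constants $8/5$ without the preview and $7/6$, up to one slot, with it. At equal energy budgets, the second result lowers the factor of two mentioned above to $49/36$, again up to one slot. These constants hold for every fading law. In contrast, the single-choice cost prophet inequality has no distribution-free constant [13].
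- For multiple devices with arbitrary fading, we find the exact worst-case AoI–energy tradeoff of replacing all samplers by free-running clocks.

Section II treats a single device and Section III treats multiple devices. Section IV discusses examples, and Section V concludes. The proofs are in the Appendix.

## II. The Value of Channel Information for a Single IoT Device

### A. System Model

Time is slotted, with $t=1,2,\dots$. The channel states $h(t)$ are i.i.d. on a finite set. In slot $t$, the device chooses a sampling action $s(t)\in\{0,1\}$ and an updating action $u(t)\in\{0,1\}$. It spends energy $s(t)C_s+u(t)C_u(h(t))$, where $C_s\ge0$ and $C_u(\cdot)\ge0$. The ages at the device and at the destination evolve as

$$
A_l(t+1)=\begin{cases}1,&s(t)=1,\\ A_l(t)+1,&s(t)=0,\end{cases}
\qquad
A_r(t+1)=\begin{cases}A_l(t)+1,&u(t)=1,\\ A_r(t)+1,&u(t)=0,\end{cases}
$$

with $A_l(1)=1$ and $A_r(1)=2$. This is the model of [1] without the arbitrarily large caps placed there on the age counters. Policies may depend on the history and on a random seed that is independent of the channel.

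**Definition 1.** We consider four classes of policies.

- *Causal*, $\Pi_0$: the actions $s(t)$ and $u(t)$ may use $h(1),\dots,h(t)$. This is the information available in [1].
- *Previewing*, $\Pi_1$: as in $\Pi_0$, but $s(t)$ may also use $h(t+1)$.
- *Clairvoyant*, $\Pi_\infty$: all actions may use the entire channel sequence.
- *Separated*, $\Pi_{\rm sep}$: causal policies whose sampling sequence is stationary and independent of the pair (channel sequence, updating sequence).

Thus $\Pi_{\rm sep}\subset\Pi_0\subset\Pi_1\subset\Pi_\infty$.

For a binary sequence $f$, put $f(0)=1$ and $\Delta^f(t)=t-\max\{t'<t:f(t')=1\}$. Call an update *fresh* if its packet has not been sent before. If $f$ indicates either all updates or only the fresh ones, then, with $A_l(0)=1$,

$$A_r(t)=\Delta^f(t)+A_l\big(t-\Delta^f(t)\big)\ge\Delta^f(t)+1.\tag{1}$$

Up to any time, the number of fresh updates exceeds the number of samples by at most one.

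### B. Problem Formulation

Let $\bar A(\pi)$ and $\bar C(\pi)$ be the upper limits of the expected time averages of $A_r(t)$ and of the energy. For each class $\Pi_i$, define the constrained and Lagrangian optima

$$A_i^*(B)=\inf\{\bar A(\pi):\pi\in\Pi_i,\ \bar C(\pi)\le B\},\qquad L_i^*(\lambda)=\inf_{\pi\in\Pi_i}\big[\bar A(\pi)+\lambda\bar C(\pi)\big],$$

where $B>0$ and $\lambda\ge0$. For $i=0$, these are the two problems of [1].

We also use a one-dimensional problem. Given i.i.d. *prices* $c_t=\lambda C_u(h(t))$, distributed as $c$, and a fixed charge $C\ge0$, let

$$g(C)=\inf_{f\text{ causal}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[\Delta^f(t)+f(t)(c_t+C)\big].\tag{2}$$

This is the generate-at-will problem. It resembles inventory control with random discounts on the setup cost [14]. Define

$$U=U(\lambda)=g(0),\qquad S=S(\lambda)=\sqrt{2\lambda C_s}.$$

### C. Structural Analysis and Sharp Bounds

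#### 1) A Pythagorean law

In general, $U$ has no closed form. Nevertheless, it captures essentially all that the channel contributes to $g(C)$.

**Lemma 1.** For every price distribution and every $C\ge0$,

$$\sqrt{U^2+2C}\le g(C)\le\sqrt{U^2+2C}+\tfrac32 .$$

The optimum is attained by a rule that updates when $c_t\le\Phi(\Delta^f(t)+1)$, where $\Phi$ is increasing and unbounded and $\Phi(1)=-C$.

*Proof:* See Appendix A. ∎

For Poisson opportunities at a single price, a square-root formula of this kind is known [11]. Lemma 1 shows that it holds for every fading law.

Next, define a *clock of rate* $\nu>0$. For $\nu\le1$, it draws $\omega$ uniformly from $[0,1)$ and sets $s(t)=\lfloor\omega+\nu t\rfloor-\lfloor\omega+\nu(t-1)\rfloor$. For $\nu>1$, it samples in every slot. A clock is stationary and takes at most $\nu$ samples per slot on average. It also satisfies

$$\mathbb EA_l(t)\le\sum_{j\ge0}(1-j\nu)^+\le1+\frac1{2\nu}.$$

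If the updating sequence is independent of the clock, (1) gives

$$\mathbb EA_r(t)\le\mathbb E\Delta^u(t)+1+\frac1{2\nu}.\tag{3}$$

Such additivity of ages over independent stages is familiar [15].

**Theorem 1.** For every i.i.d. channel, all costs, and every $\lambda\ge0$, we have $L_1^*(\lambda)=1+g(\lambda C_s)$ and

$$\sqrt{U^2+S^2}\ \le\ L_1^*-1\ \le\ L_0^*-1\ \le\ L_{\rm sep}^*-1\ \le\ U+S .$$

The last bound is achieved by a clock of rate $1/S$ together with the optimal updating rule for $C=0$.

*Proof:* See Appendix B. ∎

The previewing device is thus the generate-at-will device with one extra slot of age. Theorem 1 also gives a $\sqrt2$-approximation for the two-dimensional Lagrangian problem of [1], in which the sampler and the transmitter never communicate.

#### 2) The exact value of the preview

To prove sharpness, we need a lower bound for all causal joint policies. Consider a *two-state channel*, whose price is $0$ with probability $p\in(0,1)$ (a good slot) and $M>0$ otherwise (a bad slot). Let $R$ be geometric on $\{1,2,\dots\}$ with mean $1/p$.

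**Lemma 2.** For the two-state channel, with $J=S+\frac12$,

$$L_0^*\ge\frac1p+J-\mathbb E\,(R+J-pM)^+ .$$

*Proof:* See Appendix C. ∎

The zero price is only a convenience. Adding $\epsilon$ to $C_u$ changes each $L_i^*(\lambda)$ by at most $\lambda\epsilon$.

For the constrained problem, we must compare the two devices at different multipliers. Let

$$\Lambda(\gamma)=\sup\frac{L_0^*(\gamma\lambda)}{L_1^*(\lambda)},$$

where the supremum is over all i.i.d. channels, all costs, and all $\lambda$.

**Theorem 2.** If $0<\gamma\le1$, then $\Lambda(\gamma)=\sqrt{1+\gamma}$. In particular, $\sup L_0^*(\lambda)/L_1^*(\lambda)=\sqrt2$. If $\gamma>1$, then $\Lambda(\gamma)>\sqrt{1+\gamma}$.

*Proof:* See Appendix D. ∎

#### 3) Effects of the energy budget

The following form of Lagrangian duality transfers bounds in both directions.

**Lemma 3.** Fix a channel and costs. Let $i,j\in\{0,1,\infty\}$, $\alpha,\beta>0$, and $b\ge0$. Then $A_i^*(\beta B)\le\alpha A_j^*(B)+b$ for all $B>0$ if and only if $L_i^*(\alpha\lambda/\beta)\le\alpha L_j^*(\lambda)+b$ for all $\lambda\ge0$.

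**Corollary 1.** Let $\rho(\beta)=\sup A_0^*(\beta B)/A_1^*(B)$, where the supremum is over all i.i.d. channels, costs, and budgets. Then

$$\rho(\beta)=\frac{1+\sqrt{1+4\beta^2}}{2\beta}\qquad\text{for }\beta\ge\sqrt2 .$$

For $0<\beta<\sqrt2$, $\rho(\beta)$ is strictly larger than this expression.

*Proof of Lemma 3 and Corollary 1:* See Appendix E. ∎

At equal budgets, the expression equals the golden ratio $\varphi=(1+\sqrt5)/2$. Together with Theorem 4 below, this gives $\varphi<\rho(1)\le2$. We do not determine $\rho(1)$ exactly.

### D. Effects of Perfect Foresight

We now ask how much more is gained by knowing the whole future. For a price $c$ and $x>0$, define

$$\Theta(c,x)=x+\int_x^\infty\Pr\big(2c>y^2-x^2\big)^y\,dy .$$

**Lemma 4.** With $c=\lambda C_u(h)$, both $\Theta(c,S+\frac12)$ and $\Theta(c+\lambda C_s,\frac12)$ are lower bounds on $L_\infty^*(\lambda)-1$.

*Proof:* See Appendix F. ∎

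The proof uses a water-filling dual solution, in the spirit of primal-dual methods for lot sizing [16]. The main step is to compare this explicit bound with the causal optimum, uniformly over all price distributions.

**Lemma 5.** For every nonnegative price $c$ with finite support, there is a number $\mu(c)\ge0$ with the following properties.

A) For every $\gamma\ge1$, problem (2) with prices $\gamma c_t$ and $C=0$ has value at most $1+\sqrt\gamma\,\mu(c)$.

B) For every $x>0$, $\Theta(c,x)\ge\max\{\frac58(\mu(c)+x),\ \frac67\mu(c)\}$.

*Proof:* See Appendix G. ∎

**Theorem 3.** For every i.i.d. channel, all costs, every $\lambda\ge0$, and every $B>0$,

$$L_0^*(\lambda)\le L_{\rm sep}^*(\lambda)\le\tfrac85L_\infty^*(\lambda),\qquad L_1^*(\lambda)\le\tfrac76L_\infty^*(\lambda)+1,$$

$$A_0^*(B)\le\tfrac{64}{25}A_\infty^*(B),\qquad A_1^*(B)\le\tfrac{49}{36}A_\infty^*(B)+1 .$$

*Proof:* See Appendix H. ∎

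In the worst case, the first slot of channel information is worth $41\%$ of the age-plus-energy cost. All further foresight is worth less than $17\%$, plus one slot.

## III. Separated Sampling and Updating for Multiple IoT Devices

Now let $K$ devices report to one destination. Each has its own costs and follows the dynamics of Section II. As in [1], at most one device may update in a slot. In this section, the finite-state channel processes may have *any* joint law, with arbitrary dependence across devices and over time. Definition 1 applies to the vectors of actions and channel states. Write $\bar A_k$ and $\bar C_k$ for the averages of device $k$.

**Theorem 4.** Let $\beta\ge1$. For every $\pi\in\Pi_1$ with finite average ages, there is a policy $\pi'\in\Pi_{\rm sep}$, whose samplers are clocks, such that

$$\bar C_k(\pi')\le\beta\,\bar C_k(\pi),\qquad\bar A_k(\pi')\le\Big(1+\frac1\beta\Big)\bar A_k(\pi)\qquad\text{for all }k .$$

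No smaller AoI factor is valid for all $K$. This remains true for constant channels, causal $\pi$, the sum of the ages, and arbitrary separated $\pi'$.

*Proof:* See Appendix I. ∎

Both factors equal $\varphi$ when $\beta=\varphi$. Thus the golden ratio bounds the combined value of joint design and of the preview in every such network. Theorem 4 is a reduction: it removes sampling from the control problem, and the scheduling problem remains.

## IV. Examples and Analysis

### A. Value of the Preview

Both ends of the interval in Theorem 1 are approached. On a constant channel, the preview carries no information, so $L_0^*=L_1^*$ is within an additive constant of $\sqrt{U^2+S^2}$. On a two-state channel with $M\to\infty$, Lemma 2 puts $L_0^*$ within an additive constant of $U+S$. On the latter channel, coordinating the sampler with the transmitter gains almost nothing.

By Corollary 1, a causal device needs $20/9\approx2.22$ times the energy of a previewing device to guarantee an AoI within $25\%$ of it. To be within $10\%$, it needs $110/21\approx5.24$ times the energy.

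### B. Value of Foresight

By Theorem 2, the constant $8/5$ cannot be replaced by anything below $\sqrt2$. We now show that $7/6$ cannot be replaced by $1.08$.

On the two-state channel with $C=0$, consider the rule that updates in every good slot and whenever $\Delta^f$ reaches a deadline $d$. Its cycle length is $\min\{R,d\}$, and the renewal-reward theorem gives its cost as

$$\frac1p-\frac{d-pM}{(1-p)^{-d}-1}.\tag{4}$$

By Lemma 1, some rule of this form is optimal. Take $C_s=0$ and $M=1/(2p^2)$. Then

$$pL_1^*\ge1-\sup_{z>0}\frac{(z-1/2)^+}{e^z-1}>0.698 .$$

A clairvoyant device can use every good slot and cut each interval between good slots into $n\le4$ nearly equal parts. As $p\to0$, $pR$ converges to a unit exponential variable $Z$. With $b_n=\sqrt{n(n+1)}$, we obtain

$$\limsup_{p\to0}pL_\infty^*\le\mathbb E\min_{1\le n\le4}\Big[\frac{Z^2}{2n}+\frac{n-1}2\Big]=1-\sum_{n=1}^3\frac{(1+b_n)e^{-b_n}}{b_n^2}<0.646 .$$

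Hence $L_1^*/L_\infty^*$ exceeds $1.08$ by a fixed margin for small $p$, while both costs grow without bound.

## V. Conclusion

We have quantified the cost of sampling before the channel is seen. For a single device with i.i.d. fading and uncapped ages, the sampling and updating costs combine in quadrature when the sampler previews one slot. Without the preview, they can combine additively. This gives the sharp factor $\sqrt2$ and the exact AoI–energy tradeoff for $\beta\ge\sqrt2$. We have also bounded the value of perfect foresight and found the exact price of separated design in networks. Three constants remain open: $\rho(1)\in(\varphi,2]$, and the best constants in the two Lagrangian prophet inequalities, which lie in $[\sqrt2,8/5]$ and $[1.08,7/6]$.

## Appendix

We use two elementary facts. First, $\Delta^f(T)^2/2\le\sum_{t\le T}\Delta^f(t)$. Therefore,

$$\mathbb E\Delta^f(T)=O(\sqrt T)\quad\text{whenever the average of }\mathbb E\Delta^f(t)\text{ is finite.}\tag{5}$$

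Second, by convexity, for $z\ge\frac12$,

$$\sum_{i\ge1}(z-i)^+\le\int_{1/2}^\infty(z-y)^+dy=\tfrac12\big(z-\tfrac12\big)^2.\tag{6}$$

Throughout, $\bar c$ denotes the largest value of $c$.

### A. Proof of Lemma 1

Set $\Gamma(z)=z-1-\mathbb Ec$ for $z\le-\bar c$, and extend $\Gamma$ to the real line by

$$\Gamma(z)=z-1+\mathbb E\max\{-c,\Gamma(z-1)\}.\tag{7}$$

Equation (7) also holds for $z\le-\bar c$. By induction over the half-lines $(-\infty,-\bar c+j]$, the function $\Gamma$ is convex, with slope at least one.

Let $z$ solve $\Gamma(z)=C$, and put $\Phi(n)=-\Gamma(z-n+1)$. Then $\Phi$ is increasing and unbounded, $\Phi(1)=-C$, and (7) becomes

$$z+\Phi(n)=n+\mathbb E\min\{c+C+\Phi(1),\ \Phi(n+1)\}.$$

For causal $f$, the variable $\Delta^f(t)$ is independent of $c_t$. Hence

$$\mathbb E\big[\Delta^f(t)+f(t)(c_t+C)+\Phi(\Delta^f(t+1))\big]\ge z+\mathbb E\,\Phi(\Delta^f(t)),$$

with equality for the stated threshold rule. Sum over $t\le T$ and divide by $T$. The terminal term vanishes in the limit by (5), because $-C\le\Phi(n)\le n-z+\mathbb Ec$. This proves that $g(C)=\Gamma^{-1}(C)$ and that the rule is optimal.

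In particular, $\Gamma(U)=0$ and $U\ge1$. If $z\ge U+1$, then $\Gamma(z-1)\ge0\ge-c$. So (7) reduces to $\Gamma(z)=z-1+\Gamma(z-1)$, and the channel disappears from the recursion. For integers $k\ge0$, it follows that

$$2\Gamma(U+k)=\big(U+k-\tfrac12\big)^2-\big(U-\tfrac12\big)^2.\tag{8}$$

On $[U+k,U+k+1]$, the convex function $\Gamma$ lies below its chord, whose slope is $U+k$. Therefore $\Gamma(z)\le\int_U^zy\,dy$ for $z\ge U$, which gives $g(C)^2\ge U^2+2C$.

For the upper bound, take $k=\lfloor g(C)-U\rfloor$. Then $\Gamma(U+k)\le C$, and (8) gives $U+k\le\frac12+\sqrt{U^2+2C}$. Finally, $g(C)<U+k+1$.

### B. Proof of Theorem 1

Under a policy in $\Pi_1$, the indicator $f(t)$ of a fresh update depends only on updates up to slot $t$ and samples up to slot $t-1$. It is therefore causal. By (1), and because each fresh update after the first requires a new sample, the cost is at least $1+g(\lambda C_s)$.

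Conversely, given the optimal $f$ in (2), a previewing device can choose $u(t)=f(t)$ and $s(t)=f(t+1)$. Then $A_r=\Delta^f+1$, so $L_1^*=1+g(\lambda C_s)$.

The first inequality of the theorem now follows from Lemma 1, and the next two from the inclusions between the classes. By (3), the stated separated policy costs at most $U+1+S/2+\lambda C_s/S=U+1+S$. If $S=0$, we sample in every slot and obtain the same bound.

### C. Proof of Lemma 2

Fix a causal policy and regard slot $0$ as good. Put $\hat A(t)=\min\{A_l(t),J\}$. A *run* is an interval $(t_0,t_1]$ between consecutive good slots. For $t$ in this run, define

$$D(t)=t-t_0+\hat A(t_0).$$

*Step 1: the cost without bad-slot updates.* The mean of $t-t_0$ tends to $1/p$. By causality, $\hat A(t')$ is independent of $h(t'),h(t'+1),\dots$. Hence the mean of $\hat A(t_0)$ is at least $\sum_{j=1}^{t-1}p(1-p)^{j-1}\mathbb E\hat A(t-j)$. Since $\hat A$ is bounded,

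$$\sum_{t\le T}\mathbb ED(t)\ge\frac Tp+\sum_{t\le T}\mathbb E\hat A(t)-O(1).$$

By (6), each sample, including the initial packet, contributes at most $S^2/2=\lambda C_s$ to $\sum_t(J-\hat A(t))$. Therefore,

$$\sum_{t\le T}\mathbb E\big[D(t)+\lambda C_ss(t)\big]\ge T\Big(\frac1p+J\Big)-O(1).\tag{9}$$

*Step 2: the gain from bad-slot updates.* Let $t'_1<t'_2<\cdots$ be the bad slots of a run in which the device updates. Set $I(t'_1)=D(t'_1)$ and $I(t'_i)=D(t'_i)-D(t'_{i-1})$ for $i\ge2$. Set $I=0$ in all other slots. For $t$ in the run, we claim that

$$A_r(t)\ge D(t)-\sum_{t_0<t'<t}I(t').\tag{10}$$

If no $t'_i$ precedes $t$, the destination's packet is no newer than the one the device held in slot $t_0$, so $A_r(t)\ge D(t)$. Otherwise, let $t'_i$ be the last one before $t$. Then $A_r(t)\ge t-t'_i=D(t)-D(t'_i)$, which proves the claim.

The value $I(t')$ is determined by the seed and the channel up to slot $t'$. The number of later slots in its run is independent of these and has mean $1/p$. So (10) gives

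$$\sum_{t\le T}\mathbb EA_r(t)\ge\sum_{t\le T}\mathbb E\big[D(t)-I(t)/p\big].$$

In any initial part of a run of length $R$, the sum of the $I(t)$ is at most $R+J$. If that sum is positive, the price $M$ has been paid at least once. Thus $\sum I(t)/p$, less the prices paid, is at most $(R+J-pM)^+/p$ for that run.

The expected number of runs that meet $[1,T]$ is $pT+O(1)$. The length of a run is independent of the event that a run starts at the given slot. The expected net gain is therefore at most $T\,\mathbb E(R+J-pM)^++O(1)$. Combining this with (9) proves the lemma.

### D. Proof of Theorem 2

For $\gamma\le1$, we have $U(\gamma\lambda)\le U(\lambda)$ and $S(\gamma\lambda)=\sqrt\gamma S(\lambda)$. Theorem 1 and the Cauchy–Schwarz inequality give

$$L_0^*(\gamma\lambda)-1\le U+\sqrt\gamma S\le\sqrt{1+\gamma}\,\sqrt{U^2+S^2}\le\sqrt{1+\gamma}\,\big(L_1^*(\lambda)-1\big).$$

Hence $\Lambda(\gamma)\le\sqrt{1+\gamma}$.

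For the lower bounds, fix any $\gamma>0$ and $\kappa>1$. Take $\lambda=1$ and $C_s=\gamma/(2p^2)$. Let $C_u$ equal $0$ with probability $p$ and $\kappa/p^2$ otherwise.

At multiplier $\gamma$, we have $S=\gamma/p$ and $M=\gamma\kappa/p^2$. Since $\mathbb E(R-a)^+\le(1-p)^{\lfloor a\rfloor}/p$ for $a\ge0$, Lemma 2 gives

$$\liminf_{p\to0}pL_0^*(\gamma)\ge1+\gamma-e^{-\gamma(\kappa-1)}.$$

At multiplier $1$, we have $S=\sqrt\gamma/p$. Formula (4) with $d=\lceil(\kappa+1)/p\rceil$ gives $\limsup_{p\to0}pU\le1-e^{-\kappa-1}$. By Lemma 1 and Theorem 1,

$$\Lambda(\gamma)\ge\frac{1+\gamma-e^{-\gamma(\kappa-1)}}{\sqrt{(1-e^{-\kappa-1})^2+\gamma}} .$$

The right-hand side tends to $\sqrt{1+\gamma}$ as $\kappa\to\infty$. If $\gamma>1$, then $e^{-\gamma\kappa}=o(e^{-\kappa})$, so it exceeds $\sqrt{1+\gamma}$ for large $\kappa$.

### E. Proof of Lemma 3 and Corollary 1

Suppose that the constrained inequality holds. For $\pi\in\Pi_j$ and $B>\bar C(\pi)$,

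$$L_i^*(\alpha\lambda/\beta)\le A_i^*(\beta B)+\alpha\lambda B\le\alpha\big(\bar A(\pi)+\lambda B\big)+b .$$

Let $B\downarrow\bar C(\pi)$ and minimize over $\pi$ to obtain the Lagrangian inequality.

Conversely, $A_i^*$ is finite and non-increasing on $(0,\infty)$. It is also convex, because the seed can select between two policies. Write a subgradient at $\beta B$ as $-\alpha\lambda/\beta$, with $\lambda\ge0$. Then

$$A_i^*(\beta B)+\alpha\lambda B\le L_i^*(\alpha\lambda/\beta)\le\alpha L_j^*(\lambda)+b\le\alpha A_j^*(B)+\alpha\lambda B+b .$$

This proves Lemma 3.

Consequently, $\rho(\beta)\le\alpha$ if and only if $\Lambda(\alpha/\beta)\le\alpha$. The expression in Corollary 1 is the positive root $\alpha_\beta$ of $\alpha^2=1+\alpha/\beta$. For $0<\alpha<\alpha_\beta$, Theorem 2 gives $\Lambda(\alpha/\beta)\ge\sqrt{1+\alpha/\beta}>\alpha$. So $\rho(\beta)\ge\alpha_\beta$. By Theorem 2 again, equality holds exactly when $\alpha_\beta/\beta\le1$, that is, when $\beta\ge\sqrt2$.

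### F. Proof of Lemma 4

Extend the prices to an i.i.d. sequence indexed by all integers. Define

$$\zeta_t=\tfrac12+\sqrt{S^2+2c_t},\qquad v(t)=\min_{i\ge1}\max\{i,\zeta_{t-i}\}.$$

Take any clairvoyant policy. Let $f$ indicate its fresh updates, and write $\Delta=\Delta^f(t)$. Then $v(t)\le\Delta+(\zeta_{t-\Delta}-\Delta)^+$. By (6), the positive parts attributed to a fresh update in slot $t'$ sum to at most $\lambda C_s+c_{t'}$. Summing over $t$ and using (1), we get $L_\infty^*\ge1+\mathbb Ev(1)$.

By independence, $\Pr(v(1)>y)=\Pr(\zeta_0>y)^{\lfloor y\rfloor}$. Put $x=S+\frac12$. For $y<x$, this probability is one. For $y\ge x$, the event $\zeta_0>y$ is the event $2c_0>(y-x)(y+x-1)$, which is implied by $2c_0>y^2-x^2$. Hence $\mathbb Ev(1)\ge\Theta(c,x)$.

Replacing $(c,S)$ by $(c+\lambda C_s,0)$ leaves $\zeta_t$ unchanged, which gives the second bound.

### G. Proof of Lemma 5

If $\bar c=0$, take $\mu=0$. Otherwise, let $q(v)=-\ln\Pr(c>v)$ for $0\le v<\bar c$. This is a finite non-decreasing step function. There are $t_*>0$ and continuous, piecewise smooth functions $V,m$ on $[0,t_*]$ such that

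$$V'=m,\qquad m'=q(V)m-1,\qquad V(0)=0,\quad V(t_*)=\bar c,\quad m(t_*)=0,\tag{11}$$

with $m>0$ on $[0,t_*)$.

To construct them, start at $(V,m)=(\bar c,0)$ and run time backward. While $q$ is constant, $m$ increases and $qm$ stays below one. As $V$ falls, $q$ can only decrease. So $m$ increases throughout, and $V$ reaches zero in finite time.

Define $\mu=m(0)$.

*Property A).* We use the standard device of embedding the prices in a Poisson process. Take a Poisson process on $(0,\infty)\times[0,\bar c)$ in which points with marks at most $v$ arrive at rate $q(v)$. The least mark in $(n-1,n]$, taken to be $\bar c$ if there is none, has the law of $c$. We identify it with $c_n$. A causal device can generate the points of each slot from their conditional law given its price.

Let $\tau$ be the first time $t<t_*$ at which a point has a mark at most $V(t)$, and let $\xi$ be that mark. If there is no such time, put $(\tau,\xi)=(t_*,\bar c)$.

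The function $F(t)=\exp\big(-\int_0^tq(V)\big)$ is the survival function of $\tau$ on $[0,t_*)$. By (11), $(Fm)'=-F$, so $\mathbb E\tau=\mu$. Also by (11), $m(t)=\mu-t+\int_0^{V(t)}q(v)\,dv$, and hence

$$(FV)'=F\Big(\mu-t-\int_{[0,V(t)]}v\,dq(v)\Big).$$

Integrating over $[0,t_*]$ gives $\mathbb E\xi=\mu^2-\mathbb E\tau^2/2$. With $\sigma^2=\operatorname{Var}\tau$, this reads

$$\sigma^2+2\mathbb E\xi=\mu^2.\tag{12}$$

Put $\theta=\sqrt\gamma\mu$. After each update, wait a time $\theta-\mu$ and then start the above rule. Update in the slot in which it stops, namely $N=\lceil\theta-\mu+\tau\rceil$. This is causal, and $c_N\le\xi$.

Since $N-\frac12-\theta$ differs from $\tau-\mu$ by at most $\frac12$, Minkowski's inequality gives $\mathbb E(N-\frac12-\theta)^2\le(\sigma+\frac12)^2$. Therefore, by (12),

$$
\begin{aligned}
2\,\mathbb E\Big[\frac{N(N+1)}2+\gamma c_N-(1+\theta)N\Big]
&\le\big(\sigma+\tfrac12\big)^2-\big(\theta+\tfrac12\big)^2+2\gamma\mathbb E\xi\\
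&\le\gamma\mu^2-\theta^2+\sigma-\theta\ \le\ 0 .
\end{aligned}
$$

By the renewal-reward theorem, this rule has average cost at most $1+\theta$.

*Property B).* Put $y(t)=\sqrt{x^2+2V(t)}$, so that $y'=m/y$. Writing $q$ for $q(V(t))$, we have

$$\Theta(c,x)-x=\int_0^{t_*}e^{-qy}y'\,dt,\qquad m'=y'\Big(qy-\frac ym\Big).\tag{13}$$

For $0<\eta\le1.05$, define

$$\ell(\eta)=\frac1\eta-1.86+1.22\eta-0.2\eta^2,\qquad W(t)=\sup_{0<\eta\le1.05}e^{-\ell(\eta)}\big(m(t)-\eta y(t)\big).$$

The function $W$ is Lipschitz, and $W(t_*)=0$. For $t<t_*$, the supremum is positive and is attained. We claim that

$$e^{-qy}y'+W'\ge0\quad\text{almost everywhere.}\tag{14}$$

Fix an interior point at which $W$ is differentiable and $q(V)$ is locally constant, and let $\eta$ be a maximizer there. The corresponding function touches $W$ from below, so $W'=e^{-\ell}(m'-\eta y')$. The tangent bound $e^{-qy}\ge e^{-\ell}(1+\ell-qy)$ and (13) give

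$$e^{-qy}y'+W'\ge e^{-\ell}y'\Big(1+\ell-\eta-\frac ym\Big).\tag{15}$$

Introduce the polynomials

$$P(\eta)=0.86-0.22\eta+0.2\eta^2,\qquad Q(\eta)=1+\eta-1.22\eta^2+0.4\eta^3,$$

which are positive on $(0,1.05]$. They satisfy $1+\ell-\eta=1/\eta-P$ and $-\ell'=(Q-\eta)/\eta^2$.

At the maximizer, the left derivative in $\eta$ is nonnegative. That is, $-\ell'(\eta)(m-\eta y)\ge y$, which rearranges to

$$\frac ym\le\frac1\eta-\frac1Q .$$

The bracket in (15) is thus at least $1/Q-P$, and it remains to check that $PQ\le1$. Put $z=\eta-0.55$, so $z\le0.5$. Then

$$P=0.7995+0.2z^2\le0.8\,(1+z^2/4),$$

$$Q=1.2475+0.021z-0.56z^2+0.4z^3\le1.25\,(1-z^2/4).$$

The second line uses $0.4z^3\le0.2z^2$ and $0.021z\le0.0025+0.0475z^2$. Hence $PQ\le1$, which proves (14).

Integrating (14), we obtain, for every $\eta\in(0,1.05]$,

$$\Theta(c,x)-x\ge W(0)\ge e^{-\ell(\eta)}(\mu-\eta x)^+ .$$

We have $\ell(0.6)=7/15<\ln(8/5)$, so $\Theta\ge x+\frac58(\mu-0.6x)=\frac58(\mu+x)$. We also have $\ell(1.05)<0.153<\ln(7/6)$, so $\Theta\ge x+\frac67(\mu-1.05x)\ge\frac67\mu$.

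### H. Proof of Theorem 3

Let $\gamma\ge1$, $c=\lambda C_u(h)$, and $\mu=\mu(c)$. Theorem 1 and Lemma 5A give $L_{\rm sep}^*(\gamma\lambda)\le2+\sqrt\gamma(\mu+S)$. Lemmas 4 and 5B give $\frac85L_\infty^*(\lambda)\ge\frac85+\mu+S+\frac12$. Hence

$$L_{\rm sep}^*(\gamma\lambda)\le\tfrac85\sqrt\gamma\,L_\infty^*(\lambda).\tag{16}$$

Now let $\mu'=\mu(c+\lambda C_s)$. The same results give $L_1^*(\gamma\lambda)\le2+\sqrt\gamma\mu'$ and $\frac76L_\infty^*(\lambda)\ge\frac76+\mu'$. Hence

$$L_1^*(\gamma\lambda)\le\tfrac76\sqrt\gamma\,L_\infty^*(\lambda)+1.\tag{17}$$

Taking $\gamma=1$ proves the Lagrangian bounds. For the constrained bounds, take $\gamma=64/25$ in (16) and $\gamma=49/36$ in (17). Then apply Lemma 3 with $\alpha=\gamma$ and $\beta=1$.

### I. Proof of Theorem 4

Let $f_k$ indicate the fresh updates of device $k$ under $\pi$. As in Appendix B, these sequences are causal. Let $d_k$ be the upper limit of the time average of $\mathbb E\Delta^{f_k}(t)$. By (1), $d_k\le\bar A_k(\pi)-1$.

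If device $k$ makes $n$ fresh updates in the first $T$ slots, then $\sum_{t\le T}\Delta^{f_k}(t)\ge T^2/(2(n+1))$. By Jensen's inequality, its expected sampling rate under $\pi$ has lower limit at least $1/(2d_k)$. Therefore,

$$\bar C_k(\pi)\ge E_k+\frac{C_{s,k}}{2d_k},$$

where $E_k$ is the upper limit of the average energy spent on its fresh updates.

Let $\pi'$ simulate $\pi$, set $u_k=f_k$, and sample by an independent clock of rate $\beta/(2d_k)$. This policy is separated and has no collisions. Its energy at device $k$ is at most $E_k+\beta C_{s,k}/(2d_k)\le\beta\bar C_k(\pi)$. By (3), its AoI is at most $1+d_k+d_k/\beta\le(1+1/\beta)\bar A_k(\pi)$.

For sharpness, take constant channels with $C_{u,k}=0$ and $C_{s,k}=1$. Round robin, with each sample taken one slot before its update, is causal. It has $\bar C_k=1/K$ and $\bar A_k=(K+3)/2$.

Consider any separated policy with finite ages and $\bar C_k\le\nu:=\beta/K$ for all $k$. By stationarity and a union bound, for $t\ge t_0:=\lceil1/\nu\rceil$,

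$$\mathbb EA_{l,k}(t)\ge\sum_{j\ge0}(1-j\nu)^+\ge\frac1{2\nu}.$$

By (5) and Markov's inequality, $\Pr(t-\Delta^{u_k}(t)<t_0)\to0$. Independence and (1) then give

$$\mathbb EA_{r,k}(t)\ge\mathbb E\Delta^{u_k}(t)+\frac K{2\beta}-o(1).$$

Since at most one device updates per slot, $\sum_k\Delta^{u_k}(t)\ge K(K+1)/2$ for $t\ge K$. Thus $\sum_k\bar A_k\ge(1+1/\beta)K^2/2$, whereas round robin achieves $K(K+3)/2$. Letting $K\to\infty$ completes the proof.

## References

[1] B. Zhou and W. Saad, "Joint status sampling and updating for minimizing age of information in the Internet of Things," *IEEE Trans. Commun.*, 2019; arXiv:1807.04356.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017.

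[4] J. Gong, J. Zhu, X. Chen, and X. Ma, "Sleep, sense or transmit: Energy-age tradeoff for status update with two-threshold optimal policy," *IEEE Trans. Wireless Commun.*, 2022.

[5] S. Banerjee and S. Ulukus, "Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback," arXiv:2611.21547, 2026.

[6] A. Jaiswal, A. Chattopadhyay, and A. Varma, "Age-of-information minimization via opportunistic sampling by an energy harvesting source," arXiv:2201.02787, 2022.

[7] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," in *Proc. ACM MobiHoc*, 2018.

[8] Y.-H. Tseng and Y.-P. Hsu, "Online energy-efficient scheduling for timely information downloads in mobile networks," arXiv:1901.03137, 2019.

[9] S. Banerjee, R. Bhattacharjee, and A. Sinha, "Fundamental limits of age-of-information in stationary and non-stationary environments," arXiv:2001.05471, 2020.

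[10] Y.-P. Hsu and Y.-H. Tseng, "Timely information updating for mobile devices without and with ML advice," arXiv:2512.17381, 2025.

[11] K. Saurav and R. Vaze, "Minimizing the sum of age of information and transmission cost under stochastic arrival model," arXiv:2104.10905, 2021.

[12] R. Talak, S. Karaman, and E. Modiano, "Optimizing age of information in wireless networks with perfect channel state information," arXiv:1803.06471, 2018.

[13] V. Livanos and R. Mehta, "Prophet inequalities for cost minimization," arXiv:2209.07988, 2022.

[14] Y.-S. Zheng, "Optimal control policy for stochastic inventory systems with Markovian discount opportunities," *Oper. Res.*, vol. 42, no. 4, 1994.

[15] R. D. Yates, "The age of information in networks: Moments, distributions, and sampling," *IEEE Trans. Inf. Theory*, 2020.

[16] R. Levi, R. O. Roundy, and D. B. Shmoys, "Primal-dual algorithms for deterministic inventory problems," *Math. Oper. Res.*, 2006.
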